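\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{apptheorem}[lemma]{Theorem}
\newtheorem*{hpA}{Assumption A}
\newtheorem*{hpS}{Assumption S}
\newtheorem*{hpH}{Assumption H}
\newtheorem*{hpSA}{Assumption S.A}
\newtheorem*{hpR}{Assumption R}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\Bias}{\mathsf{Bias}}
\newcommand{\ob}{\overline{b}}
\newcommand{\oR}{\overline{R}}
\newcommand{\hR}{\widehat{R}}
\newcommand{\he}{\widehat{e}}
\newcommand{\appsection}[1]{\refstepcounter{section}\section*{Appendix \thesection\ - #1}}

\begin{document}

\title{A short proof for augmented quantile regression\\ in first-price auctions}
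\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Gimenes and Guerre (2022) on the augmented quantile-regression estimator of private values. The integrated mean squared error expansion, the linearization bound and the uniform rates are obtained for all quantile levels in $[0,1]$, under the original bandwidth condition. The proof rests on a bound for the time an increasing curve spends near a given level. This bound reduces the bias to that of a least-squares polynomial and the stochastic term to a kernel density estimator. Neither a sample Hessian nor a bracketing inequality is needed. The pointwise Central Limit Theorem follows as well. The Appendices extend the argument to localized sieves, where it weakens the known bandwidth condition.

\medskip
\noindent\textit{JEL}: C14, D44.

\noindent\textit{Keywords}: First-price auction; quantile regression; local polynomial; Bahadur representation; equivalent kernel.
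\end{abstract}

\section{Introduction}

Following Guerre, Perrigne and Vuong (2000), a large literature has studied how to recover private values from first-price auction bids without a parametric model. See Marmer and Shneyerov (2012), Guerre and Sabbah (2012) and Luo and Wan (2018) for methods based on quantile functions. Gimenes and Guerre (2022, GG hereafter) allow for many covariates through their augmented quantile regression (AQR), which fits a local polynomial in the quantile level. Their main theorem expands the integrated mean squared error (IMSE) of the linearized private-value estimator, bounds the linearization error and gives uniform consistency rates, extreme quantile levels included.

The only proof we know of is the original one, which is long even when its sieve features are ignored. It inverts the fitted polynomial to compute a sample Hessian, differentiates the population objective three times, and locates the pseudo-true value with the Newton--Kantorovich theorem. The variance is found by multiplying two-term expansions of the inverse Hessian and of the score variance. Three bracketing arguments control the sample Hessian, the score and the leading term.

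More direct arguments exist for related estimators without covariates. Falk (1986), Andreyanov and Franguridi (2022) and, with local polynomials, Jacobsen and Neumeyer (2026) smooth the empirical quantile function, whose linearization is classical. The AQR is not of this form. Moreover, for sample size $L$ and bandwidth $h$, the standardized remainder bound of Andreyanov and Franguridi contains a term of order $(Lh^2)^{-1/4}$ up to logarithms, whereas the order to be proved here is $(Lh^2)^{-1/2}\log L$.

The present proof uses three observations. First, a curve with slope at least $ch$ stays within $\epsilon$ of a given level for a time at most $2\epsilon/(ch)$. When the level is a bid, this controls the increments of the sample score. When it is an end of the bid support, this controls the jump of the bid density. The inverse polynomial, the sample Hessian and the third derivative are then unnecessary. Second, the population score almost vanishes at the least-squares polynomial fit of the bid quantile function. Centering there gives the existence of the pseudo-true value and its bias in one step. Third, the influence function can be expanded auction by auction, before any moment is taken. It equals a kernel of the bidders' ranks plus a bounded term, and the variance, the Central Limit Theorem (CLT) and the uniform rate all follow from this. The outside results used are Bernstein's inequality, Brouwer's fixed point theorem and, for normality only, Lindeberg's theorem.

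Several ingredients are borrowed. From GG we keep the rescaled parameters, the restriction to increasing polynomials, the Taylor expansion of $\alpha B(\alpha)$, and a weight which offsets the rougher Hessian near the boundary by the smaller score variance. The use of the maximum norm and of band matrices for sieves is also theirs. Locating a convex minimizer from a local expansion follows Pollard (1991) and Hjort and Pollard (1993), and solving estimating equations by Brouwer's theorem goes back at least to Aitchison and Silvey (1958). Equivalent kernels are standard, see Fan and Gijbels (1996). Without covariates, a kernel density estimator of the ranks is also the leading term in Andreyanov and Franguridi (2022).

Section \ref{sec:model} recalls the model and the estimator, Section \ref{sec:results} states the theorems, and Section \ref{sec:final} contains closing comments. Appendix \ref{app:sieve} states the sieve extension and can be skipped. The proofs occupy Appendices \ref{app:first} to \ref{app:prelim} and use no lemma or theorem of GG.

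\section{First-price auction and augmented estimation}\label{sec:model}

\subsection{Quantile specification}

Auction $\ell=1,\dots,L$ has $I_\ell\geq 2$ symmetric risk-neutral bidders and a covariate $X_\ell\in\mathbb{R}^D$. The private values are $V(A_{i\ell}|X_\ell,I_\ell)$, where $V(\cdot|x,I)$ is a quantile function and the ranks $A_{i\ell}$ are independent and uniform on $[0,1]$ given $(X_\ell,I_\ell)$. We fix a number of bidders $I$, drop it from the conditioning, and set $\I_\ell=\I(I_\ell=I)$. When $I_\ell=I$, the observed bids are the equilibrium bids of Riley and Samuelson (1981), that is $B_{i\ell}=B(A_{i\ell}|X_\ell)$ with
\begin{equation}\label{eq:VB}
B(\alpha|x)=(I-1)\int_0^1u^{I-2}V(\alpha u|x)\,du,
\qquad
V(\alpha|x)=B(\alpha|x)+\frac{\alpha B^{(1)}(\alpha|x)}{I-1}.
\end{equation}
Here $B^{(j)}$ is the $j$-th derivative in $\alpha$. The second identity follows from the first by differentiating $\alpha^{I-1}B(\alpha|x)$.

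\subsection{Augmented quantile regression}

Let $z=(1,x')'$ and $Z_\ell=(1,X_\ell')'$. For an integer $s\geq1$, a bandwidth $h$ and a quantile level $\alpha$, set
\[
\pi(t)=\Big(1,t,\dots,\frac{t^{s+1}}{(s+1)!}\Big)',\quad
P(x,t)=\pi(t)\otimes z,\quad
T=[-1,1]\cap\Big[-\frac{\alpha}{h},\frac{1-\alpha}{h}\Big].
\]
With $\rho_a(u)=u(a-\I(u\leq0))$ and a kernel $K$, the AQR objective is the convex function
\[
\hR(b)=\frac{1}{LI}\sum_{\ell=1}^L\I_\ell\sum_{i=1}^{I}\int_T\rho_{\alpha+ht}\big(B_{i\ell}-P(X_\ell,t)'b\big)K(t)\,dt,
\qquad b=(b_0',\dots,b_{s+1}')'.
\]
The block $b_j$ is $h^j$ times the coefficient $\beta_j$ in the main text of GG, a rescaling which does not affect the estimators below. Let $\widehat b$ minimize $\hR$ and let the pseudo-true value $\ob$ minimize $\oR=\E[\hR]$. Writing $\hR^{(1)}$ for a gradient and $\oR^{(2)}$ for a Hessian, define
\[
\he=-\big[\oR^{(2)}(\ob)\big]^{-1}\hR^{(1)}(\ob),
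\qquad
\Lambda b=z'\Big(b_0+\frac{\alpha\, b_1}{(I-1)h}\Big).
\]
The estimators, the pseudo-true quantile function and the linearized estimator are
\[
\widehat B(\alpha|x)=z'\widehat b_0,\quad
\widehat V(\alpha|x)=\Lambda\widehat b,\quad
\overline V(\alpha|x)=\Lambda\ob,\quad
\widetilde V(\alpha|x)=\Lambda(\ob+\he).
\]

\section{Main results}\label{sec:results}

\subsection{Main assumptions}

\begin{hpA}
(i) The auctions are iid and $I_\ell$ takes finitely many values. The support $\X$ of $X_\ell$ given $I_\ell$ is compact, has a non-empty interior and does not depend on $I_\ell$. The matrix $M=\E[\I_\ell Z_\ell Z_\ell']$ is invertible. (ii) $V^{(1)}(\alpha|x)$ lies between two positive constants on $[0,1]\times\X$.
\end{hpA}

\begin{hpS}
$V(\alpha|x)=z'\gamma(\alpha)$, where $\gamma$ has $s+1$ continuous derivatives on $[0,1]$ and $s\geq1$.
\end{hpS}

\begin{hpH}
$K$ is measurable, bounded, positive on $(-1,1)$ and zero elsewhere. The bandwidth satisfies $h\to0$ and $\log^2L/(Lh^2)\to0$.
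\end{hpH}

Assumptions A and S and the bandwidth condition are those of GG, who also require $K$ to be symmetric and continuously differentiable on the real line.

\subsection{Private-value quantile estimation results}

Let $S_1=(0,1,0,\dots,0)$ be a row vector of length $s+2$, and define
\begin{gather*}
\Omega=\int_T\pi(t)\pi(t)'K(t)\,dt,\qquad
\kappa(t)=S_1\Omega^{-1}\pi(t)K(t),\qquad
J=\E\Big[\frac{\I_\ell Z_\ell Z_\ell'}{B^{(1)}(\alpha|X_\ell)}\Big],\\
v_h^2(\alpha)=\int_T\!\int_T\min(t_1,t_2)\kappa(t_1)\kappa(t_2)\,dt_1dt_2,\qquad
\Sigma_h(\alpha)=\frac{\alpha^2v_h^2(\alpha)}{(I-1)^2}J^{-1}MJ^{-1},\\
\Bias_h(\alpha|x)=\frac{\alpha B^{(s+2)}(\alpha|x)}{I-1}\int_T\frac{t^{s+2}}{(s+2)!}\kappa(t)\,dt .
\end{gather*}
Appendix \ref{app:bias} shows that $\alpha B^{(s+2)}(\alpha|x)$ exists for $\alpha>0$ and extends continuously by $0$ at $\alpha=0$. Define $\Sigma(\alpha)$ and $\Bias(\alpha|x)$ in the same way, with $[-1,1]$ in place of $T$ throughout, and set
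\[
\Sigma_I=\int_\X\!\int_0^1z'\Sigma(\alpha)z\,d\alpha\,dx,\qquad
\Bias_I^2=\int_\X\!\int_0^1\Bias^2(\alpha|x)\,d\alpha\,dx.
\]
The next result is the main theorem of GG, Theorem 2 in their September 2020 version, whose numbering we follow. Suprema are over $(\alpha,x)\in[0,1]\times\X$.

\begin{theorem}\label{thm:main}
Let Assumptions A, S and H hold. For large $L$ and all $\alpha$, $\ob$ is unique and $\he$ is well defined. With probability tending to one, $\widehat b$ exists for all $\alpha$. For any choice of these minimizers,
\begin{align}
\E\int_\X\!\int_0^1(\widetilde V-V)^2d\alpha\,dx
&=h^{2(s+1)}\Bias_I^2+\frac{\Sigma_I}{LIh}+o\Big(h^{2(s+1)}+\frac1{LIh}\Big),\label{eq:imse}\\
\sqrt{LIh}\,\sup|\widehat V-\widetilde V|
&=\OP\Big(\frac{\log L}{h\sqrt{LI}}\Big)=o_{\mathbb P}(1),\label{eq:lin}\\
\sup|\widehat V-V|&=\OP\Big(\sqrt{\frac{\log L}{LIh}}\Big)+O(h^{s+1}),\label{eq:supV}\\
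\sup|\widehat B-B|&=\OP\Big(\sqrt{\frac{\log L}{LI}}\Big)+o(h^{s+1}).\label{eq:supB}
\end{align}
\end{theorem}

The same proof gives its pointwise companion, Theorem 3 of GG.

\begin{theorem}\label{thm:clt}
Under the same assumptions, $\Bias_h$ and $\Sigma_h$ are bounded and, uniformly over $[0,1]\times\X$,
\begin{align}
\overline V(\alpha|x)&=V(\alpha|x)+h^{s+1}\Bias_h(\alpha|x)+o(h^{s+1}),\label{eq:bias}\\
\operatorname{Var}\big[\widetilde V(\alpha|x)\big]&=\frac{z'\Sigma_h(\alpha)z+O(h)}{LIh}.\label{eq:var}
\end{align}
For fixed $\alpha\in(0,1]$, $z'\Sigma_h(\alpha)z$ is bounded away from zero on $\X$, and for each $x\in\X$
\[
\Big(\frac{LIh}{z'\Sigma_h(\alpha)z}\Big)^{1/2}\big(\widehat V(\alpha|x)-\overline V(\alpha|x)\big)\overset{d}{\to}N(0,1).
\]
\end{theorem}

\section{Final remarks}\label{sec:final}

The kernel is never differentiated in the proofs. The theorems therefore cover the Epanechnikov kernel, which GG use in their numerical work and which is not differentiable at $\pm1$. We do not revisit their separate CLT for integral functionals, which depends on the exact form of the bounded term in (\ref{eq:zeta}) below.

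\appendix

\appsection{Sieve extension and assumptions}\label{app:sieve}

GG also replace the regressors by a localized sieve $p(x)\in\mathbb{R}^N$, with $N\asymp h^{-d}$ and $d$ the order of interaction, their $D_{\mathcal M}$. The following conditions are contained in theirs.

\begin{hpSA}
$\X=[0,1]^D$ and the density of $X_\ell$ given $I_\ell$ lies between two positive constants. $V$ is a finite sum of components, each depending on $\alpha$ and on $d$ entries of $x$, and each having $s+1\geq2$ continuous derivatives.
\end{hpSA}

\begin{hpR}
(i) The eigenvalues of $\int_\X pp'dx$ and the numbers $h^dp(x)'p(x)$, $x\in\X$, lie between two positive constants, and $\max_n\int_\X|p_n|dx\leq Ch^{d/2}$. (ii) There is an integer $c_0$ such that $p_np_{n'}=0$ when $|n-n'|>c_0$. (iii) Let $0\leq r\leq s+1$ and let $\mu$ be a sum of components, each depending on $d$ entries of $x$ and having $r$ continuous derivatives near $\X$. The uniform distance on $\X$ from $\mu$ to the span of $p$ is at most $Ch^r$ times the sum of the moduli of continuity at $h$ of the $r$-th derivatives of the components.
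\end{hpR}

As in GG, the components of $V$ are extended smoothly to a neighborhood of $\X$ when (iii) is used. Redefine $z=h^{d/2}p(x)$ and $Z_\ell=h^{d/2}p(X_\ell)$. The factor $h^{d/2}$ changes neither the estimators nor $z'\Sigma_h(\alpha)z$.

\begin{apptheorem}\label{thm:sieve}
Let Assumptions A, S.A, H and R hold, with $\log^2L/(Lh^{d+2})\to0$. Then Theorems \ref{thm:main} and \ref{thm:clt} hold for the sieve estimator, with $L$ replaced by $Lh^d$ outside logarithms, and with $\Sigma_h$ and $\Sigma_I$ multiplied by $h^d$.
\end{apptheorem}

This contains Theorems A.2 and A.3 of GG. They assume $\log^2L/(Lh^{3d+2})\to0$ and bound the standardized linearization error by $(\log^2L/(Lh^{3d+2}))^{1/2}$. The exponent $3d+2$ becomes $d+2$ in both places. See Cattaneo, Feng and Shigida (2024) for related maximum-norm expansions of estimators which do not smooth over quantile levels.

\appsection{Notations and first results}\label{app:first}

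\paragraph{Notations.}
The symbol $\|\cdot\|$ denotes the maximum norm of a vector, the induced norm of a matrix, or the supremum over $T$ of a function of $t$. The positive constants $c$, $C$ and the bounds behind $O(\cdot)$ and $o(\cdot)$ are nonrandom and uniform in $\alpha$, $x$ and $t$. The sample size is taken large enough. We write $\hE$ for the average over $\ell=1,\dots,L$, and set
\[
\delta=\Big(\frac{\log L}{L}\Big)^{1/2}=o(h),\qquad
w=\begin{cases}1&\text{if }2h<\alpha<1-2h,\\ h&\text{otherwise.}\end{cases}
\]

By (\ref{eq:VB}), $B(\alpha|x)=z'\beta(\alpha)$, where $\beta$ has $s+1\geq2$ continuous derivatives, and $c\leq B^{(1)}\leq C$. Hence the bid cdf $G=G(\cdot|x)$ is Lipschitz on $\mathbb R$. The bid density $g$ equals $1/B^{(1)}(G(\cdot)|x)$ on $[B(0|x),B(1|x)]$, is Lipschitz there, and vanishes elsewhere. Since $T$ contains $[0,1]$ or $[-1,0]$, the matrices $\Omega$, $J$ and
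\[
H=\Omega\otimes J
\]
are bounded and have bounded inverses.

\paragraph{The least-squares fit.}
For given $\alpha$ and $x$, consider the true and the fitted curves on $T$,
\[
q(t)=B(\alpha+ht|x),\qquad y_b(t)=P(x,t)'b .
\]
In expressions involving auction $\ell$, the functions $q$, $y_b$, $P$, $G$ and $g$ are taken at $x=X_\ell$. Define
\[
\chi(x)=\Omega^{-1}\int_Tq(t)\pi(t)K(t)\,dt,\qquad
b^*=\int_T\big[\Omega^{-1}\pi(t)\big]\otimes\beta(\alpha+ht)\,K(t)\,dt,
\]
so that $z'b_j^*=\chi_j(x)$ for $j=0,\dots,s+1$. Then $y_{b^*}=\pi'\chi$ is the $K$-weighted least-squares projection of $q$ on polynomials of degree $s+1$. This projection is bounded for $\|\cdot\|$ and leaves the Taylor polynomial of $q$ unchanged. Hence, for some positive sequence $\varepsilon=o(h^{s+1})$,
\begin{equation}\label{eq:ls}
\|b^*\|\leq C,\qquad \|y_{b^*}-q\|\leq\varepsilon\leq h^2,\qquad
\E\Big[\I_\ell\int_T\frac{y_{b^*}-q}{B^{(1)}(\alpha|X_\ell)}\,PK\,dt\Big]=0 .
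\end{equation}
Let $\N=\{b:\|b-b^*\|\leq\eta h\}$, with $\eta>0$ a small constant. Call a curve \emph{admissible} if it is $q$, or $y_b$ for some $b\in\N$. The three lemmas below are proved in Appendix \ref{app:prelim}.

\paragraph{Level crossings.}
For two curves $y$, $\tilde y$ and a real $v$, let $T(v)$ be the set of $t\in T$ such that $v$ lies in the closed interval with ends $y(t)$ and $\tilde y(t)$. The indicators $\I(v\leq y(t))$ and $\I(v\leq\tilde y(t))$ agree outside $T(v)$.

\begin{lemma}\label{lem:cross}
For $\eta$ small enough, the following holds for every admissible $y$.
\begin{enumerate}
\item[(i)] For any continuous $\tilde y$, the Lebesgue measure of $T(v)$ is at most $C\|\tilde y-y\|/h$.
\item[(ii)] For admissible $\tilde y$, the set $T(v)$ is empty unless $|G(v)-\alpha|\leq2h$.
\item[(iii)] For admissible $\tilde y$,
\[
\int_T|g(\tilde y)-g(y)|\,dt\leq\frac{C\|\tilde y-y\|}{w},\qquad
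\int_T|G(\tilde y)-G(y)-g(y)(\tilde y-y)|\,dt\leq\frac{C\|\tilde y-y\|^2}{w}.
\]
\end{enumerate}
\end{lemma}

\paragraph{The score function.}
Define the bounded vectors
\[
\phi_\ell(b)=\frac{\I_\ell}{I}\sum_{i=1}^I\int_T\big\{\I(B_{i\ell}\leq y_b(t))-\alpha-ht\big\}\pi(t)K(t)\,dt .
\]
Let $b\in\N$. By Lemma \ref{lem:cross}-(i), $y_b(t)=B_{i\ell}$ only on a null set of $t$, and $\phi_\ell$ is continuous at $b$. Differentiating under the integral and using $G(q(t))=\alpha+ht$ gives the continuous gradients
\[
\hR^{(1)}(b)=\hE[\phi_\ell(b)\otimes Z_\ell],\qquad
\oR^{(1)}(b)=\E[\phi_\ell(b)\otimes Z_\ell]=\E\Big[\I_\ell\int_T\{G(y_b)-G(q)\}PK\,dt\Big].
\]
Set $\oR^{(2)}(b)=\E[\I_\ell\int_Tg(y_b)PP'K\,dt]$. Lemma \ref{lem:cross}-(iii) gives, for $b,\tilde b\in\N$,
\begin{equation}\label{eq:quad}
\big\|\oR^{(1)}(\tilde b)-\oR^{(1)}(b)-\oR^{(2)}(b)(\tilde b-b)\big\|\leq C\|\tilde b-b\|^2/w .
\end{equation}
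In particular, $\oR^{(2)}$ is indeed the Hessian of $\oR$ in the interior of $\N$.

\paragraph{Minimizers and sampling errors.}
The next lemma will be applied to $\oR$ and then to $\hR$.

\begin{lemma}\label{lem:argmin}
Let $F$ be a convex function on a Euclidean space, with a continuous gradient on the ball $\|b-b^\circ\|\leq r$. Suppose that, for some invertible matrix $Q$,
\[
\|Q^{-1}F^{(1)}(b)-(b-b^\circ)\|\leq\varrho<r\quad\text{on this ball.}
\]
Then $F$ attains its minimum, and all its minimizers are within $\varrho$ of $b^\circ$.
\end{lemma}

The last lemma is the only uniform probability bound needed.

\begin{lemma}\label{lem:conc}
There are events $\mathcal E_L$ with $\mathbb P(\mathcal E_L)\to1$ on which the following holds, simultaneously for all $\alpha\in[0,1]$, all $b,\tilde b\in\N$ and all $u,\tilde u\in[-1,1]^{s+2}$. If $f_\ell=u'\phi_\ell(b)+\tilde u'\phi_\ell(\tilde b)$ satisfies $\E[f_\ell^2|X_\ell]\leq\sigma^2$ for a number $\sigma\geq0$, then
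\[
\big\|(\hE-\E)[f_\ell Z_\ell]\big\|\leq C\delta(\sigma+\delta).
\]
\end{lemma}

\appsection{Asymptotic bias}\label{app:bias}

\begin{proposition}\label{prop:bias}
The function $\oR$ has a unique minimizer $\ob$, and
\begin{equation}\label{eq:pseudo}
\|\ob-b^*\|\leq Ch\varepsilon,\qquad \|y_{\ob}-q\|\leq C\varepsilon,\qquad \big[\oR^{(2)}(\ob)\big]^{-1}=H^{-1}+O(h).
\end{equation}
Moreover, $\Bias_h$ is bounded and (\ref{eq:bias}) holds.
\end{proposition}

\begin{proof}
\emph{Step 1.} Let $\|b-b^*\|\leq\varepsilon$, so that $b$ is interior to $\N$ and $\|y_b-q\|\leq C\varepsilon$. Apply Lemma \ref{lem:cross}-(iii) to $y=q$ and $\tilde y=y_b$. Since $\varepsilon/w\leq h$ and $g(q(t))=1/B^{(1)}(\alpha|x)+O(h)$,
\begin{equation}\label{eq:pop}
\begin{aligned}
\oR^{(1)}(b)&=\E\Big[\I_\ell\int_T\frac{y_b-q}{B^{(1)}(\alpha|X_\ell)}PK\,dt\Big]+O(h\varepsilon)=H(b-b^*)+O(h\varepsilon),\\
\oR^{(2)}(b)&=H+O(h),
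\end{aligned}
\end{equation}
where the orthogonality in (\ref{eq:ls}) was used. Lemma \ref{lem:argmin} with $b^\circ=b^*$, $Q=H$ and $r=\varepsilon$ shows that minimizers exist and lie within $Ch\varepsilon$ of $b^*$. If there were two, the gradient would vanish on the segment joining them, which the invertible Hessian forbids. This proves (\ref{eq:pseudo}), and gives $\overline V=\Lambda b^*+O(\varepsilon)$.

\emph{Step 2.} Let $W(a)=aB(a|x)$. By (\ref{eq:VB}), $W^{(1)}=B+(I-1)(V-B)$, so $W$ has $s+2$ derivatives in $a$, all continuous on $[0,1]\times\X$. For $\alpha>0$ and $1\leq j\leq s+2$, Leibniz's rule gives $\alpha B^{(j)}=W^{(j)}-jB^{(j-1)}$, whose right side is continuous up to $\alpha=0$. Expanding $W$ to order $s+2$ and $B$ to order $s+1$ yields
\[
\alpha q(t)=W(\alpha+ht)-ht\,B(\alpha+ht|x)=\sum_{j=0}^{s+2}\alpha B^{(j)}(\alpha|x)\frac{(ht)^j}{j!}+o(h^{s+2}).
\]
At $\alpha=0$ the left side vanishes, and hence so does each coefficient. Now $\chi_0=q(0)+o(h^{s+1})$, $\chi_1=\int_Tq\kappa\,dt$ and $\int_T\kappa\pi'dt=S_1$. Integrating the expansion against $\kappa$ and using (\ref{eq:VB}) gives
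\begin{equation}\label{eq:lsbias}
\chi_0(x)+\frac{\alpha\chi_1(x)}{(I-1)h}=V(\alpha|x)+h^{s+1}\Bias_h(\alpha|x)+o(h^{s+1}),
\end{equation}
with $\Bias_h$ bounded. The left side is $\Lambda b^*$, which proves (\ref{eq:bias}).
\end{proof}

\appsection{Bahadur representation}\label{app:bahadur}

We first identify the score in the direction of the derivative. Define
\[
k(u)=\int_T\I(u\leq t)\kappa(t)\,dt,\qquad
k_\ell=\frac{\I_\ell}{I}\sum_{i=1}^Ik\Big(\frac{A_{i\ell}-\alpha}{h}\Big).
\]

\begin{lemma}\label{lem:kernel}
It holds that $S_1\Omega^{-1}\phi_\ell(\ob)=k_\ell+O(h)$ and $\E[\|\phi_\ell(\ob)\|^2|X_\ell]\leq Cw$. Moreover, $1/2\leq v_h^2(\alpha)\leq C$ and
\[
|k_\ell|\leq C,\qquad \E\big[|k_\ell|\,\big|X_\ell\big]\leq Ch,\qquad
\E[k_\ell^2|X_\ell,I_\ell]=\I_\ell\,\frac{h\,v_h^2(\alpha)}{I}+O(h^2).
\]
\end{lemma}

\begin{proof}
Since $\|y_{\ob}-q\|\leq Ch^2$, Lemma \ref{lem:cross}-(i) allows us to replace $y_{\ob}$ by $q$ in $\phi_\ell(\ob)$ at a cost $O(h)$. As $B_{i\ell}\leq q(t)$ means $A_{i\ell}\leq\alpha+ht$,
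\[
\phi_\ell(\ob)=\frac{\I_\ell}{I}\sum_{i=1}^I\int_T\big\{\I(A_{i\ell}\leq\alpha+ht)-\alpha\big\}\pi(t)K(t)\,dt+O(h).
\]
The first claim follows because $\int_T\kappa\,dt=0$. The second follows because the term in braces has conditional second moment $\alpha(1-\alpha)+ht(1-2\alpha)\leq3w$.

The function $k$ is bounded, and it vanishes outside $T$ since $\int_T\kappa\,dt=0$. Integrating over $[-1,1]$ and using Fubini's theorem gives
\[
\int_Tk\,du=\int_T(t+1)\kappa(t)\,dt=1,\qquad
\int_Tk^2du=\int_T\!\int_T\big(\min(t_1,t_2)+1\big)\kappa(t_1)\kappa(t_2)\,dt_1dt_2=v_h^2(\alpha).
\]
Hence $v_h^2(\alpha)\geq1/2$ by the Cauchy--Schwarz inequality. Given $(X_\ell,I_\ell)$, the variables $(A_{i\ell}-\alpha)/h$ are independent with density $h$ on $T$, which gives the moments of $k_\ell$.
\end{proof}

\begin{proposition}\label{prop:bahadur}
On $\mathcal E_L$ and for all $\alpha\in[0,1]$, $\hR$ attains its minimum, and every minimizer $\widehat b$ satisfies
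\[
\|\widehat b-\ob-\he\|\leq C\delta^2/\sqrt h,\qquad\text{while}\qquad
\|\he\|\leq C\delta\sqrt w,\quad \|\he_1\|\leq C\delta\sqrt h .
\]
\end{proposition}

\begin{proof}
Since $\oR^{(1)}(\ob)=0$, we have $\hR^{(1)}(\ob)=(\hE-\E)[\phi_\ell(\ob)\otimes Z_\ell]$. Lemmas \ref{lem:conc} and \ref{lem:kernel} bound its norm by $C\delta\sqrt w$. Then (\ref{eq:pseudo}) gives the bound for $\he$, and also
\[
\he_1=-J^{-1}(\hE-\E)\big[\big(S_1\Omega^{-1}\phi_\ell(\ob)\big)Z_\ell\big]+O(h\delta).
\]
The scalar $S_1\Omega^{-1}\phi_\ell(\ob)$ has conditional second moment at most $Ch$. Applying Lemma \ref{lem:conc} to a fixed multiple of it gives the bound for $\he_1$.

Now let $\|b-\ob-\he\|\leq\delta\sqrt w$. Then $\|b-\ob\|\leq C\delta\sqrt w=o(h)$, so that $b\in\N$. Since $G(B_{i\ell})=A_{i\ell}$, Lemma \ref{lem:cross}-(i,ii) gives
\[
\|\phi_\ell(b)-\phi_\ell(\ob)\|\leq\frac{C\|b-\ob\|}{h}\,\I_\ell\sum_{i=1}^I\I(|A_{i\ell}-\alpha|\leq2h).
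\]
For each fixed $b$, the right side has conditional second moment at most $C\|b-\ob\|^2/h$. Lemma \ref{lem:conc}, which is uniform in $b$, therefore bounds the last term of
\[
\hR^{(1)}(b)=\hR^{(1)}(\ob)+\oR^{(1)}(b)+(\hE-\E)\big[(\phi_\ell(b)-\phi_\ell(\ob))\otimes Z_\ell\big]
\]
by $C\delta^2/\sqrt h$. With $Q=\oR^{(2)}(\ob)$, the first term is $-Q\he$. The second is $Q(b-\ob)+O(\delta^2)$ by (\ref{eq:quad}), the weight $w$ cancelling. Hence
\[
\|Q^{-1}\hR^{(1)}(b)-(b-\ob-\he)\|\leq C\delta^2/\sqrt h .
\]
This is less than $\delta\sqrt w$ because $w\geq h$ and $\delta=o(h)$. Lemma \ref{lem:argmin} with $b^\circ=\ob+\he$ and $r=\delta\sqrt w$ concludes.
\end{proof}

\appsection{Proofs of main results}\label{app:main}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:clt}}\label{sec:proofmain}

The existence claims and (\ref{eq:bias}) are in Propositions \ref{prop:bias} and \ref{prop:bahadur}.

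\paragraph{Uniform bounds.}
On $\mathcal E_L$, Proposition \ref{prop:bahadur} gives, for all $(\alpha,x)$,
\[
|\widehat V-\widetilde V|\leq C\delta^2h^{-3/2},\qquad
|\widetilde V-\overline V|\leq C\delta h^{-1/2},\qquad
|\widehat B-z'\ob_0|\leq C\delta .
\]
The first bound is (\ref{eq:lin}). Since $\delta=o(h)$, the first two and (\ref{eq:bias}) give (\ref{eq:supV}). The third gives (\ref{eq:supB}), because $z'\ob_0-B=y_{\ob}(0)-q(0)=O(\varepsilon)$.

\paragraph{Variance and IMSE.}
We have $\widetilde V-\overline V=-\hE[\zeta_\ell]$ for the iid centered variables
\begin{equation}\label{eq:zeta}
\zeta_\ell=\Lambda\big[\oR^{(2)}(\ob)\big]^{-1}\big(\phi_\ell(\ob)\otimes Z_\ell\big)
=\frac{\alpha\,z'J^{-1}Z_\ell}{I-1}\,\frac{k_\ell}{h}+O(1),
\end{equation}
where the expansion follows from (\ref{eq:pseudo}) and Lemma \ref{lem:kernel}. Squaring and using the moments of $k_\ell$ gives
\[
\E[\zeta_\ell^2]=\frac{z'\Sigma_h(\alpha)z}{Ih}+O(1),
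\]
which is (\ref{eq:var}). Add the square of the bias in (\ref{eq:bias}) and integrate.\footnote{The integrand is measurable: $\ob$ is continuous in $\alpha$, being the bounded and unique minimizer of a function which is jointly continuous in $(\alpha,b)$.} The functions $\Bias_h$ and $\Sigma_h$ are bounded, and they equal $\Bias$ and $\Sigma$ for $\alpha\in[h,1-h]$. This proves (\ref{eq:imse}).

\paragraph{Normality.}
As $v_h^2(\alpha)\geq1/2$, we have $z'\Sigma_h(\alpha)z\geq c\alpha^2$. For fixed $\alpha>0$, it follows that $|\zeta_\ell|/(L\E[\zeta_\ell^2])^{1/2}=O((Lh)^{-1/2})\to0$, so Lindeberg's condition holds. The CLT for $\widetilde V$ passes to $\widehat V$ by (\ref{eq:lin}). \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:sieve}}

Let $m=h^d$. We follow the same proof and record each place where the regressors enter.

\paragraph{Norms.}
Assumptions S.A and R give $\sum_n|z_n|\leq C$ and $\E|Z_{n\ell}|+\E[Z_{n\ell}^2]\leq Cm$. In particular, $\|y_b-y_{\tilde b}\|\leq C\|b-\tilde b\|$ still holds. The eigenvalues of $J/m$ and $M/m$ lie in some $[c,C]$. Write $J=Cm(\mathrm{Id}-U)$, where the band matrix $U$ has spectral norm at most a constant $\lambda<1$. Each row of $U^j$ has at most $2c_0j+1$ nonzero entries, each bounded by $\lambda^j$. Summing the Neumann series gives
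\[
\|J^{-1}\|+\|H^{-1}\|\leq C/m,
\]
a bound of the type due to Demko (1977).

\paragraph{The least-squares fit.}
The map $\Pi\mu(x)=z'J^{-1}\E[\I_\ell Z_\ell\mu(X_\ell)/B^{(1)}(\alpha|X_\ell)]$ is a projection on the span of $p$, and it is bounded for the supremum norm by the above. Hence $\sup_\X|\Pi\mu-\mu|$ is at most $C$ times the distance from $\mu$ to that span. By Assumption R-(iii), and uniformly in $a$ and $\alpha$, this is $o(h^{s+1})$ for $\mu=V(a|\cdot)$ and $\mu=B(a|\cdot)$. It is $o(1)$ for $\mu=aB^{(s+2)}(a|\cdot)$, a linear combination of $V^{(s+1)}(a|\cdot)$ and $B^{(s+1)}(a|\cdot)$. Keep $\chi$ unchanged and redefine
\[
b^*=H^{-1}\E\Big[\I_\ell\int_T\frac{q\,PK}{B^{(1)}(\alpha|X_\ell)}\,dt\Big],\qquad\text{so that }z'b_j^*=\Pi\chi_j(x).
\]
Then $y_{b^*}(t)=\Pi[q(t)+o(h^{s+1})]=q(t)+o(h^{s+1})$, and the other two parts of (\ref{eq:ls}) follow from the definition of $b^*$. Equation (\ref{eq:lsbias}) does not involve the regressors. Applying $\Pi$ to it gives $\Lambda b^*=V+h^{s+1}\Bias_h+o(h^{s+1})$.

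\paragraph{Population expansions.}
Lemmas \ref{lem:cross} and \ref{lem:argmin} are unchanged. The errors in (\ref{eq:quad}) and (\ref{eq:pop}) come from bounds valid for each $x$, integrated against some $|Z_{n\ell}|$. They gain a factor $m$, which offsets $\|H^{-1}\|\leq C/m$. Thus Proposition \ref{prop:bias} holds with $[\oR^{(2)}(\ob)]^{-1}=H^{-1}+O(h/m)$, and Lemma \ref{lem:kernel} is unchanged.

\paragraph{Sampling errors.}
By Assumption R-(ii), $f_\ell Z_{n\ell}$ depends on $b$ and $\tilde b$ only through the entries whose sieve index is within $c_0$ of $n$. For each $n$, the net in the proof of Lemma \ref{lem:conc} can thus be built in a space of fixed dimension. Since $N\leq L$, (\ref{eq:bern}) remains valid. With $\delta_m=\delta/\sqrt m=o(h)$, the bound of that lemma becomes
\[
C\delta(\sqrt m\,\sigma+\delta)=Cm\,\delta_m(\sigma+\delta_m).
\]
The factor $m$ again offsets the inverse Hessian, so Proposition \ref{prop:bahadur} and the uniform bounds hold with $\delta_m$ in place of $\delta$.

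\paragraph{Variance, IMSE and normality.}
In (\ref{eq:zeta}), both $|z'J^{-1}Z_\ell|$ and the remainder are now bounded by $\omega_\ell=\sum_na_n|Z_{n\ell}|$, for nonrandom $a_n\geq0$ with $\sum_na_n\leq C/m$. Since $\omega_\ell\leq C/m$ and $\E[\omega_\ell]\leq C$, we have $\E[\omega_\ell^2]\leq C/m$. Therefore
\[
\E[\zeta_\ell^2]=\frac{m\,z'\Sigma_h(\alpha)z+O(h)}{Imh},\qquad |\zeta_\ell|\leq\frac{C}{mh},
\]
where $c\alpha^2\leq m\,z'\Sigma_h(\alpha)z\leq C\alpha^2$ by Assumption R-(i). As $Lmh\to\infty$, the proof ends as in Section \ref{sec:proofmain}. \hfill$\Box$

\appsection{Proofs of preliminary results}\label{app:prelim}

\paragraph{Proof of Lemma \ref{lem:cross}.}
For $b\in\N$, (\ref{eq:ls}) gives $\|y_b-q\|\leq C\eta h+h^2$. The polynomial $y_b(t)-B(\alpha|x)-htB^{(1)}(\alpha|x)$ is therefore bounded by $C(\eta h+h^2)$ on $T$, which contains $[0,1]$ or $[-1,0]$. Norms on polynomials of degree $s+1$ are equivalent, so its derivative obeys a bound of the same form on $[-1,1]$. These constants do not depend on $\eta$. For small $\eta$, every admissible curve thus satisfies
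\[
\frac{dy}{dt}\geq ch\qquad\text{and}\qquad|G(y(t))-\alpha-ht|\leq h\qquad\text{on }T .
\]
The first property gives (i), since $|y(t)-v|\leq\|\tilde y-y\|$ on $T(v)$. The second gives (ii), since $G$ is monotone.

For (iii), let $T_0=T(B(0|x))\cup T(B(1|x))$. It is empty when $w=1$ by (ii), so by (i) its measure is always at most $C\|\tilde y-y\|/w$. On $T_0$, the two integrands are at most $C$ and $C\|\tilde y-y\|$. Outside $T_0$, $g$ is Lipschitz between $y(t)$ and $\tilde y(t)$, so they are at most $C\|\tilde y-y\|$ and $C\|\tilde y-y\|^2$. \hfill$\Box$

\paragraph{Proof of Lemma \ref{lem:argmin}.}
The continuous map $b\mapsto b-Q^{-1}F^{(1)}(b)$ sends the ball into itself, so it has a fixed point by Brouwer's theorem. The gradient vanishes at this point, which is a global minimizer by convexity. Any minimizer in the ball has zero gradient and is therefore within $\varrho$ of $b^\circ$. The set of minimizers is convex, so a minimizer outside the ball would produce one at distance exactly $r>\varrho$, which is impossible. \hfill$\Box$

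\paragraph{Proof of Lemma \ref{lem:conc}.}
Fix an entry $Z_{n\ell}$ of $Z_\ell$. The index $\theta=(\alpha,b,\tilde b,u,\tilde u)$ ranges over a uniformly bounded subset of a space of fixed dimension. The variable $\xi_\ell(\theta)=f_\ell Z_{n\ell}$ is bounded by $C$ and is $(C/h)$-Lipschitz in $\theta$. Indeed, to pass from one index to another, change $b$ and $\tilde b$ first and use Lemma \ref{lem:cross}-(i). Then change $u$, $\tilde u$ and $\alpha$, noting that $\alpha$ enters $\phi_\ell(b)$ only through the ends of $T$ and the term $-\alpha$.

Choose an $L^{-2}$-net of the index set with at most $L^C$ points. Since $1/h\leq L$, each $\xi_\ell(\theta)$ is within $C/L\leq C\delta^2$ of its value at a net point, whatever the observations. Bernstein's inequality states that iid variables with $|\xi_\ell|\leq C$ satisfy
\[
\mathbb P\Big(|(\hE-\E)[\xi_\ell]|>\sqrt{2\tau\E[\xi_\ell^2]/L}+C\tau/L\Big)\leq2e^{-\tau},\qquad\tau>0,
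\]
see Boucheron, Lugosi and Massart (2013, Theorem 2.10). Take $\tau$ to be a large multiple of $\log L$, and sum over the net and over $n$. With probability tending to one,
\begin{equation}\label{eq:bern}
|(\hE-\E)[\xi_\ell(\theta)]|\leq C\delta\big(\E^{1/2}[\xi_\ell^2(\theta)]+\delta\big)
\end{equation}
for all $n$ and all net points, and hence, with a larger $C$, for all $\theta$. It remains to note that $\E[\xi_\ell^2(\theta)]\leq\sigma^2\E[Z_{n\ell}^2]$. \hfill$\Box$

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aitchison, J. and S.D. Silvey (1958). Maximum-likelihood estimation of parameters subject to restraints. \emph{Annals of Mathematical Statistics} 29, 813--828.

Andreyanov, P. and G. Franguridi (2022). Nonparametric inference on counterfactuals in first-price auctions. arXiv:2106.13856, version of June 2022.

Boucheron, S., G. Lugosi and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.

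Cattaneo, M.D., Y. Feng and B. Shigida (2024). Uniform estimation and inference for nonparametric partitioning-based M-estimators. arXiv:2409.05715.

Demko, S. (1977). Inverses of band matrices and local convergence of spline projections. \emph{SIAM Journal on Numerical Analysis} 14, 616--619.

Falk, M. (1986). On the estimation of the quantile density function. \emph{Statistics and Probability Letters} 4, 69--73.

Fan, J. and I. Gijbels (1996). \emph{Local Polynomial Modelling and Its Applications}. Chapman and Hall.

Gimenes, N. and E. Guerre (2022). Quantile regression methods for first-price auctions. \emph{Journal of Econometrics} 226, 224--247. arXiv:1909.05542.

Guerre, E., I. Perrigne and Q. Vuong (2000). Optimal nonparametric estimation of first-price auctions. \emph{Econometrica} 68, 525--574.

Guerre, E. and C. Sabbah (2012). Uniform bias study and Bahadur representation for local polynomial estimators of the conditional quantile function. \emph{Econometric Theory} 28, 87--129.

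Hjort, N.L. and D. Pollard (1993). Asymptotics for minimisers of convex processes. Preprint, arXiv:1107.3806.

Jacobsen, N. and N. Neumeyer (2026). Local polynomial estimation of quantile density functions. arXiv:2607.16016.

Luo, Y. and Y. Wan (2018). Integrated-quantile-based estimation for first-price auction models. \emph{Journal of Business and Economic Statistics} 36, 173--180.

Marmer, V. and A. Shneyerov (2012). Quantile-based nonparametric inference for first-price auctions. \emph{Journal of Econometrics} 167, 345--357.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. \emph{Econometric Theory} 7, 186--199.

Riley, J.G. and W.F. Samuelson (1981). Optimal auctions. \emph{American Economic Review} 71, 381--392.

\endgroup
\end{document}
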